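# Adversarial Robustness without Strong Duality: Short Proofs for Semi-Infinite Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training requires maximizing a non-concave loss and tends to reduce accuracy on clean data. Robey, Chamon, Pappas, Hassani, and Ribeiro address these difficulties by recasting the inner maximization over perturbation densities and by bounding the empirical duality gap of an accuracy-constrained problem. Their proofs use infinite-dimensional strong duality, an interchange theorem from variational analysis, and Danskin's theorem. We give proofs that need only compactness, convexity of the loss, and the Cauchy–Schwarz inequality. The reformulation follows from one explicit density. The duality gap and feasibility bounds both follow from a pair of Lagrangian minimizers. Parts of the original statements are false as printed, so we prove corrected statements and show by example that each correction is needed. In particular, the parametrization error is $(1+\nu^\star)M\alpha$ rather than $M\alpha$, and this value is attained.

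## 1 Introduction

Classifiers used in safety-critical systems should withstand small changes to their inputs. The usual remedy is adversarial training, which minimizes the loss under worst-case perturbations [2]. It raises two questions. First, must the worst-case perturbations actually be found? Second, can nominal performance be guaranteed beyond the training sample?

Robey et al. [1] answer both with duality. Their Propositions 3.1 and 3.2 replace the worst-case perturbation by a distribution whose density is a truncation of the loss. Their Proposition 4.4, which has the longest proof, says that an empirical saddle-point problem nearly solves the constrained statistical problem. Its proof, like those of related guarantees [3–6], passes through an auxiliary program over a convex set of functions. We show that no such program is needed.

**Contributions.** We treat all three propositions and keep the numbering of [1].

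- We prove the generalization guarantee by mixing two minimizers of the original Lagrangian, an idea that goes back to constrained Markov chains [7]. One chain of inequalities produces both minimizers and also gives feasibility.
- We prove the distributional reformulation by truncating the loss just below its maximum. One application of Cauchy–Schwarz identifies the problem that this density solves.
- We show where the printed statements cannot hold. The required changes are listed below, and the counterexamples are in Appendix D.

| Statement in [1] | Change needed |
|---|---|
| Prop. 3.1 | The maximum over densities is a supremum, and the reference measure must have full support. |
| Prop. 3.2 | The truncated density is optimal under an $L^2$ budget, which in [1] appears in the proof but not in the statement. |
| Prop. 4.4 | $M\alpha$ becomes $(1+\nu^\star)M\alpha$. Of the two definitions of $\nu^\star$ in [1], the one in its appendix must be used. |

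The proofs, in Appendices A–C, use no result from the references.

## 2 Problem formulation

Let $\mathcal X,\Delta\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$ be nonempty compact sets of instances, perturbations, and parameters. Let $\mathcal Y=\{1,\dots,K\}$, and let $\mathcal D$ be a distribution of pairs $z=(x,y)$ in $\Omega=\mathcal X\times\mathcal Y$. The classifiers in $\mathcal H=\{f_\theta:\theta\in\Theta\}$ take values in the probability simplex, and $f_\theta(x)$ is continuous in $(\theta,x)$. Each loss $\ell(\cdot,y)$ is $[0,B]$-valued and $M$-Lipschitz. This is the setting of [1], whose Appendix D also uses the compactness of $\Delta$ and joint continuity. We need neither differentiability nor a density for $\mathcal D$.

**Robust and nominal risks.** Write

$$
g_\theta(z,\delta)=\ell(f_\theta(x+\delta),y),\qquad G_\theta(z)=\max_{\delta\in\Delta}g_\theta(z,\delta),
$$

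$$
R(\theta)=\mathbb E_{\mathcal D}[G_\theta(z)],\qquad C(\theta)=\mathbb E_{\mathcal D}[\ell(f_\theta(x),y)].
$$

Since $g$ is uniformly continuous on $\Theta\times\Omega\times\Delta$, the functions $G$ and $R$ are continuous. So is $C$. The robust problem and its constrained version are

$$
P_{\mathrm R}^\star=\min_{\theta\in\Theta}R(\theta), \tag{P-RO}
$$

$$
P^\star=\min_{\theta\in\Theta}R(\theta)\quad\text{subject to}\quad C(\theta)\le\rho. \tag{P-CON}
$$

**Perturbation densities.** Densities are taken with respect to a finite Borel measure $m$ on $\Delta$ with *full support*, meaning that every nonempty relatively open set has positive measure. Every compact $\Delta$ carries such a measure. Lebesgue measure, used in [1], qualifies whenever $\Delta$ is the closure of its interior, as a norm ball is. For other sets of positive volume, the results of Section 3 apply to Lebesgue densities once $\Delta$ is replaced by the support of Lebesgue measure on $\Delta$.

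Let $\mathcal P^q$ be the set of nonnegative $\lambda\in L^q(\mathcal D\otimes m)$ such that $\int\lambda(\delta\mid z)\,dm(\delta)=1$ for $\mathcal D$-almost every $z$. In [1], $\lambda$ must also vanish where the data density does, which only affects a $\mathcal D$-null set. Define

$$
J(\theta,\lambda)=\mathbb E_{\mathcal D}\int_\Delta g_\theta(z,\delta)\,\lambda(\delta\mid z)\,dm(\delta).
$$

## 3 Robust learning over distributions

**Replacing worst-case perturbations.** In [1], a truncation level $\mu$ and a normalization $\gamma$ arise as dual variables. We choose them directly. For $\theta\in\Theta$ and $\varepsilon>0$, set

$$
\mu(z)=G_\theta(z)-\varepsilon,\qquad
\gamma(z)=\int_\Delta[g_\theta(z,\delta)-\mu(z)]_+\,dm(\delta),\qquad
\lambda_\varepsilon(\delta\mid z)=\frac{[g_\theta(z,\delta)-\mu(z)]_+}{\gamma(z)}. \tag{1}
$$

**Proposition 3.1.** *Let $1\le q\le\infty$. For every $\theta$ and $\varepsilon>0$, the density $\lambda_\varepsilon$ is bounded, belongs to $\mathcal P^q$, and satisfies*

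$$
R(\theta)-\varepsilon\le J(\theta,\lambda_\varepsilon)\le\sup_{\lambda\in\mathcal P^q}J(\theta,\lambda)=R(\theta).
$$

*In particular, $P_{\mathrm R}^\star=\min_{\theta\in\Theta}\sup_{\lambda\in\mathcal P^q}J(\theta,\lambda)$.*

See Appendix A for the proof. The two objectives agree at every $\theta$, so they have the same minimizers, with or without the nominal constraint.

**Optimality of the truncated density.** Fix $\theta$ and $z$ and drop them from the notation. Every density of the form $[(g-\mu)/\gamma]_+$ with $\gamma>0$ has $\mu<G$, so it is some $\lambda_\varepsilon$. Let $A=\{\delta\in\Delta:g(\delta)=G\}$, let $\|\cdot\|$ be the norm of $L^2(m)$, and read $1/0$ as $\infty$.

**Proposition 3.2.**

1. *Among densities with $\|\lambda\|\le\|\lambda_\varepsilon\|$, the unique maximizer of $\int g\lambda\,dm$ is $\lambda_\varepsilon$.*
2. *Every budget $c$ with $1/m(\Delta)<c<1/m(A)$ equals $\|\lambda_\varepsilon\|^2$ for some $\varepsilon>0$.*
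3. *The density $\lambda_\varepsilon$ is a maximizer among all densities if and only if $g$ takes no value in $(G-\varepsilon,G)$.*

See Appendix B for the proof. Parts 1 and 2 solve the problem with constraint $\|\lambda\|^2\le c$ that is studied in [1, App. C]. The remaining budgets are degenerate. For $c\le1/m(\Delta)$, at most the uniform density is feasible, and for $c\ge1/m(A)$, the uniform density on $A$ is optimal.

Part 3 says exactly when the unconstrained optimality asserted in [1, Prop. 3.2] holds. If $\Delta$ is connected, the range of $g$ is an interval, so it holds only when the loss is constant on $\Delta$.

## 4 Guarantees for the constrained problem

Define the Lagrangian and dual function of (P-CON) by

$$
L(\theta,\nu)=R(\theta)+\nu\,(C(\theta)-\rho),\qquad d(\nu)=\min_{\theta\in\Theta}L(\theta,\nu),\qquad \nu\ge0.
$$

Given $N$ independent samples from $\mathcal D$, let $\hat R,\hat C,\hat L,\hat d$ be the same quantities for the empirical distribution. The empirical dual problem is

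$$
\hat D^\star=\sup_{\nu\ge0}\hat d(\nu).
$$

**Assumptions.** We use the three assumptions of [1], writing $\eta$ for the failure probability.

**Assumption 4.1.** *For all $\theta_1,\theta_2\in\Theta$ and $\beta\in[0,1]$, some $\theta\in\Theta$ satisfies $|\beta f_{\theta_1}-f_\theta+(1-\beta)f_{\theta_2}|\le\alpha$ at every clean or perturbed input.*

**Assumption 4.2.** *Some $\theta'\in\Theta$ satisfies $C(\theta')<\rho-M\alpha$.*

**Assumption 4.3.** *Each of the bounds $\sup_\Theta|R-\hat R|\le\zeta_R$ and $\sup_\Theta|C-\hat C|\le\zeta_N$ holds with probability at least $1-\eta$. The rates $\zeta_R,\zeta_N$ depend on the sample size.*

**Near-optimality and near-feasibility.** The main guarantee is the following.

**Proposition 4.4.** *Suppose that each $\ell(\cdot,y)$ is convex and that Assumptions 4.1–4.3 hold. Then $d$ has a maximizer. Let $\nu^\star$ be any maximizer. With probability at least $1-2\eta$, the following hold for every maximizer $\hat\nu^\star$ of $\hat d$, where $\bar\nu=\max(\nu^\star,\hat\nu^\star)$:*

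1. $|P^\star-\hat D^\star|\le(1+\nu^\star)M\alpha+(1+\bar\nu)\max(\zeta_R,\zeta_N)$.
2. *Some $\theta^\dagger\in\operatorname{argmin}_\theta\hat L(\theta,\hat\nu^\star)$ satisfies $C(\theta^\dagger)\le\rho+\zeta_N$.*

*Moreover, $\nu^\star\le R(\theta')/\rho$ for every $\theta'$ with $C(\theta')=0$.*

See Appendix C for the proof. The probability improves on the $1-5\eta$ of [1].

**Comparison with the printed statement.** In [1], the first term of part 1 is $M\alpha$. The argument in its Appendix D.1 tightens the constraint by $M\alpha$. This adds $\nu M\alpha$ to the Lagrangian, and that term is lost when the two Lagrangians are compared. Related results [3, 5] do contain a multiplier factor. In Example D.2 there is no sampling error and the gap equals $(1+\nu^\star)M\alpha$, for any prescribed $\nu^\star>0$. The printed bound is therefore false, and our coefficient cannot be lowered.

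There are also two definitions of $\nu^\star$ in [1]. We use that of its Proposition D.4, where the term involving $\bar\nu$ is derived. Its main text uses the multiplier of the problem over $\operatorname{conv}(\mathcal H)$. Example D.2 refutes the printed bound under both definitions. Example D.3 shows that the corrected bound also fails under the second.

## 5 Conclusion

The guarantees of [1], once corrected, rest on two elementary facts. A density supported on nearly worst-case perturbations has nearly worst-case loss. At a positive optimal multiplier, the Lagrangian has a minimizer on each side of the constraint. Our use of the second fact depends on (P-CON) having a single constraint, and we make no claim about problems with several.

## A Proof of Proposition 3.1

The integrand defining $\gamma(z)$ in (1) is nonnegative and jointly continuous, and it equals $\varepsilon$ at a maximizer of $g_\theta(z,\cdot)$. Hence $\gamma$ is continuous and, by full support, positive. Since $\Omega$ is compact, $\lambda_\varepsilon\le\varepsilon/\min_\Omega\gamma<\infty$. Thus $\lambda_\varepsilon\in\mathcal P^q$.

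Wherever $\lambda_\varepsilon>0$ we have $g_\theta>G_\theta-\varepsilon$, so $J(\theta,\lambda_\varepsilon)\ge R(\theta)-\varepsilon$. Since $g_\theta\le G_\theta$, every $\lambda\in\mathcal P^q$ satisfies $J(\theta,\lambda)\le R(\theta)$. Letting $\varepsilon\downarrow0$ identifies the supremum. ∎

## B Proof of Proposition 3.2

All integrals are with respect to $m$.

**Part 1.** By (1), $g-\mu\le\gamma\lambda_\varepsilon$, with equality where $\lambda_\varepsilon>0$. For a density $\lambda$ with $\|\lambda\|\le\|\lambda_\varepsilon\|$, Cauchy–Schwarz gives

$$
\int g\lambda-\mu\;\le\;\gamma\int\lambda_\varepsilon\lambda\;\le\;\gamma\|\lambda_\varepsilon\|^2\;=\;\int g\lambda_\varepsilon-\mu.
$$

Equality forces $\lambda$ to be a multiple of $\lambda_\varepsilon$. Both have integral one, so they then agree almost everywhere.

**Part 2.** The map $\varepsilon\mapsto\|\lambda_\varepsilon\|^2$ is continuous. The density $\lambda_\varepsilon$ is proportional to $[1-(G-g)/\varepsilon]_+$, which tends uniformly to $1$ as $\varepsilon\to\infty$. In this limit, $\|\lambda_\varepsilon\|^2\to1/m(\Delta)$. Cauchy–Schwarz also gives $\|\lambda_\varepsilon\|^2\ge1/m\{g>G-\varepsilon\}$, and the right side tends to $1/m(A)$ as $\varepsilon\downarrow0$. The intermediate value theorem proves the claim.

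**Part 3.** As in Appendix A, the supremum over all densities is $G$. The deficit $\int(G-g)\lambda_\varepsilon$ vanishes exactly when the relatively open set $\{G-\varepsilon<g<G\}$ is null. By full support, this happens exactly when the set is empty. ∎

## C Proof of Proposition 4.4

Write $a=M\alpha$ and $s(\theta)=C(\theta)-\rho$, so that $L=R+\nu s$.

### C.1 A preliminary lemma

The lemma holds for every distribution on $\Omega$, including the empirical one.

**Lemma C.1.** *If $\nu$ maximizes $d$ on $[0,\infty)$, then $L(\cdot,\nu)$ has a minimizer $\theta_-$ with $s(\theta_-)\le0$. If also $\nu>0$, it has a minimizer $\theta_+$ with $s(\theta_+)\ge0$.*

*Proof.* For $t\ge-\nu$, let $\theta_t$ minimize $L(\cdot,\nu+t)$. Then

$$
d(\nu)\le L(\theta_t,\nu)=d(\nu+t)-t\,s(\theta_t)\le d(\nu)-t\,s(\theta_t).
$$

Hence $t\,s(\theta_t)\le0$. Since $s$ is bounded, $L(\theta_t,\nu)\to d(\nu)$ as $t\to0$. By compactness and continuity, we may take $\theta_-$ to be a limit point of $\theta_t$ as $t\downarrow0$. If $\nu>0$, take $\theta_+$ to be a limit point as $t\uparrow0$. ∎

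### C.2 Proof of the proposition

**Step 1: the multiplier.** The function $d$ is Lipschitz because $s$ is bounded. By Assumption 4.2, $d(\nu)\le R(\theta')+\nu s(\theta')\to-\infty$ as $\nu\to\infty$, so a maximizer $\nu^\star$ exists. The same assumption gives $\rho>0$. For any $\theta'$ with $C(\theta')=0$,

$$
0\le d(0)\le d(\nu^\star)\le R(\theta')-\nu^\star\rho.
$$

This is the last claim. The same line proves it for the multiplier over $\operatorname{conv}(\mathcal H)$.

**Step 2: the duality gap.** We show that

$$
d(\nu^\star)\le P^\star\le d(\nu^\star)+(1+\nu^\star)a. \tag{2}
$$

The left inequality holds because $L(\theta,\nu^\star)\le R(\theta)$ at every feasible $\theta$. For the right one, apply Lemma C.1 at $\nu^\star$. Its minimizers satisfy

$$
R(\theta_\pm)=d(\nu^\star)-\nu^\star s(\theta_\pm). \tag{3}
$$

If $\nu^\star=0$ or $s(\theta_-)\ge-a$, the feasible point $\theta_-$ has $R(\theta_-)\le d(\nu^\star)+\nu^\star a$, and (2) follows.

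Otherwise $s(\theta_-)<-a\le s(\theta_+)$. Choose $\beta\in[0,1]$ with $\beta s(\theta_-)+(1-\beta)s(\theta_+)=-a$, and let $f_\theta$ approximate $\beta f_{\theta_-}+(1-\beta)f_{\theta_+}$ as in Assumption 4.1. The loss is Lipschitz and convex, so at every clean or perturbed input $u$,

$$
\ell(f_\theta(u),y)\le\beta\,\ell(f_{\theta_-}(u),y)+(1-\beta)\,\ell(f_{\theta_+}(u),y)+a.
$$

Taking $u=x$ and averaging gives $s(\theta)\le-a+a=0$, so $\theta$ is feasible. Taking $u=x+\delta$, maximizing over $\delta$, and averaging gives

$$
P^\star\le R(\theta)\le\beta R(\theta_-)+(1-\beta)R(\theta_+)+a=d(\nu^\star)+\nu^\star a+a,
$$

where the equality follows from (3). This proves (2).

**Step 3: sampling.** Both bounds in Assumption 4.3 hold with probability at least $1-2\eta$. On that event, $|L-\hat L|\le\zeta_R+\nu\zeta_N$ for all $\theta$ and $\nu\ge0$, so the same bound holds for $|d(\nu)-\hat d(\nu)|$. Therefore

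$$
d(\nu^\star)-\zeta_R-\nu^\star\zeta_N\le\hat d(\nu^\star)\le\hat D^\star=\hat d(\hat\nu^\star)\le d(\nu^\star)+\zeta_R+\hat\nu^\star\zeta_N,
$$

where the last step uses $d(\hat\nu^\star)\le d(\nu^\star)$. Together with (2), this proves part 1.

Finally, Lemma C.1 for the empirical distribution gives a minimizer $\theta^\dagger$ of $\hat L(\cdot,\hat\nu^\star)$ with $\hat C(\theta^\dagger)\le\rho$. Hence $C(\theta^\dagger)\le\rho+\zeta_N$, which is part 2. ∎

## D Necessity of the corrections

These examples play no role in the proofs. In all of them, $x$ is uniform on $[0,1]$, $K=2$, the label is always $y=1$, and $\ell(v,y)=1-v_y$. Outputs are measured in the maximum norm, so $M=1$. A classifier $f=(1-h,h)$ then has loss $h(u)$ at input $u$.

**Example D.1 (Attainment and support).** Let $h(u)=1/(1+e^{-u})$ and $\Delta=[-1,1]$. For every $x$, the only worst-case perturbation is $\delta=1$. Every Lebesgue density therefore has $J<R$. The maximum in [1, Prop. 3.1] is not attained, and the maximizer asserted in [1, Prop. 3.2] does not exist.

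Next let $\Delta=[-1,1]\cup\{3\}$, and take a smooth $h:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Then $R=1$, while $J=0$ for every Lebesgue density. Thus full support cannot be dropped.

**A family of classifiers.** For the next two examples, let $\Delta=[-3,3]$. Choose $C^1$ functions $\psi_1,\psi_2,\psi_3:\mathbb R\to[0,1]$ with disjoint supports in $[-2,3]$, each with maximum $1$, such that $\psi_2=\psi_3=0$ on $[0,1]$. For $\theta\in[0,1]^3$, let $h_\theta=\sum_i\theta_i\psi_i$. The map $\theta\mapsto f_\theta$ is an affine isometry for the maximum norms. Since $x+\Delta\supseteq[-2,3]$ for every $x\in[0,1]$,

$$
R(\theta)=\hat R(\theta)=\max_i\theta_i,\qquad C(\theta)=\theta_1\,\mathbb E[\psi_1(x)].
$$

**Example D.2 (The coefficient $1+\nu^\star$ is exact).** Take $\psi_1=1$ on $[0,1]$. Then $\hat C=C$, so we may take $\zeta_R=\zeta_N=0$. Fix $\kappa>0$ and set

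$$
\rho=\frac1{4(1+\kappa)},\qquad 0<\alpha\le\frac{\kappa\rho}{1+\kappa},\qquad S=\{(t,\tfrac12-\kappa t,0):0\le t\le2\rho\}.
$$

Let $\Theta$ consist of the two endpoints of $S$ and the translate $S+(\alpha,\alpha,0)$. Its convex hull is $S+[0,\alpha]\,(1,1,0)$, which lies within $\alpha$ of the translate. This gives Assumption 4.1. The endpoint $(0,\frac12,0)$ gives Assumption 4.2, because $\alpha<\rho$.

On the hull, $C=\theta_1$, $R=\theta_2$, and $R+\kappa C\ge\frac12$. Evaluating the Lagrangian at the endpoints of $S$ gives

$$
d(\nu)\le\tfrac12-\kappa\rho-\rho\,|\nu-\kappa|,
$$

with equality at $\nu=\kappa$. The same holds for the dual function over the hull. Thus $\nu^\star=\kappa$ under either definition, and $\hat D^\star=\frac12-\kappa\rho$.

The only feasible endpoint has $R=\frac12$. The best feasible point of the translate has $t=\rho-\alpha$ and $R=\frac12-\kappa\rho+(1+\kappa)\alpha\le\frac12$. For every sample, therefore,

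$$
P^\star-\hat D^\star=(1+\nu^\star)M\alpha>M\alpha.
$$

**Example D.3 (The convex-hull multiplier does not suffice).** Take $\psi_1(x)=\sin^2(\pi x)$ on $[0,1]$ and zero elsewhere, so that $C=\theta_1/2$. Let $0<\alpha\le\frac13$ and $\rho=5\alpha/4$. Let $T$ be the triangle with vertices $(0,1,1)$, $(2\alpha,1,0)$, and $(2\alpha,0,1)$. Let $\Theta$ consist of these vertices and $T+(\alpha,0,0)$. Assumptions 4.1 and 4.2 hold as before. Assumption 4.3 holds surely, hence for every $\eta$, with $\zeta_R=0$ and $\zeta_N=3\alpha/2$.

The vertices have $R=1$, and the least value of $R$ on the slice $\theta_1=t$ of $T$ is $1-t/(4\alpha)$. The translate of that slice is feasible exactly when $t\le3\alpha/2$. Hence $P^\star=\frac58$. On the convex hull, $R\ge\frac12$, with equality at the strictly feasible point $(2\alpha,\frac12,\frac12)$. The multiplier over $\operatorname{conv}(\mathcal H)$ is therefore zero.

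For fixed $N$, the sample mean of $\psi_1$ is below $\frac5{12}$ with a positive probability that does not depend on $\alpha$. On that event, $(3\alpha,\frac12,\frac12)\in\Theta$ has $\hat C<\rho$, so $\hat\nu^\star=0$ and $\hat D^\star=\frac12$. The gap is then $\frac18$, although both of these multipliers vanish and $\alpha,\zeta_R,\zeta_N$ can be arbitrarily small.

## E Further related work

**Distributions of perturbations.** Dong et al. [11] train against perturbation distributions and observe that the unregularized optimum degenerates to a point mass. Meunier et al. [12] and Wang, Gao, and Xie [8] recover the adversarial risk as a limit of regularized problems. The closest of these is [8], which derives the truncated density for a quadratic penalty from a strong duality theorem.

The form of that density is not new. It is the continuous sparsemax of [10] and the worst-case density in $\chi^2$ distributionally robust optimization [9]. Our Cauchy–Schwarz step is the easy direction of the latter duality. Concentrating mass on a near-maximal level set is likewise the textbook way to compute an $L^\infty$ norm by duality. The saving here comes from fixing the level $\mu$ first, which leaves no multiplier to construct and no measurable selection to make.

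**Constrained learning.** The framework behind Proposition 4.4 is due to Chamon, Ribeiro, and their coauthors [3, 4], and the comparison of dual functions in Step 3 is essentially the one used in [1]. The results of [3–6] cover settings that ours does not, including several constraints, pointwise constraints, and non-convex losses. Their duality gap bounds assume that the model approximates an entire convex class. The proof in [1] also approximates a general element of $\operatorname{conv}(\mathcal H)$, although Assumption 4.1 concerns only pairs. Step 2 uses that assumption as stated, for a single pair.

The known gap bound is recorded in [5, §3.1] as $(1+\tilde\nu)M\alpha$, where $\tilde\nu$ maximizes $d(\nu)+M\alpha\nu$. For $a=M\alpha>0$,

$$
d(\tilde\nu)+a\tilde\nu\ge d(\nu^\star)+a\nu^\star\ge d(\tilde\nu)+a\nu^\star,
$$

so $\nu^\star\le\tilde\nu$, and (2) implies that bound in the present setting.

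Lemma C.1 is a classical consequence of Danskin's theorem, proved here directly. Mixing two Lagrangian optimizers to meet one constraint is the method of Beutler and Ross [7], and it has an ancestor in the randomized Neyman–Pearson test. What we add is to aim the mixture at the level $\rho-M\alpha$, and to keep $\theta_-$ when it already lies above that level. This removes the auxiliary convex program and gives the exact coefficient in terms of the unperturbed multiplier.
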